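# The Price of Goto: A Complete Calculus for Counting Flags

Claude

*Autonomous unpublished manuscript*

**Abstract.** A program with `goto` can be made structured by adding indicator variables, or *flags*. We determine how many each program needs. For finite-state programs up to bisimilarity, as modelled by CF-GKAT, we give a three-rule calculus on the minimal automaton that is *sound and complete* for `goto` elimination with $k$ valuations of the flags. The optimal $k$ is therefore computable. Up to constant factors, it equals a cop number of the automaton, and also one plus the depth of multi-level `break` needed in the absence of variables.

We then determine the cost in code size, assuming that boundedly many tests are consulted between actions. If an $n$-state program can be structured with $k$ valuations at all, it can be structured with $O(k)$ valuations in size $O(k)\cdot 2^{O(n/k)}$. The exponent is optimal in the worst case, already for loop-free programs over seven tests. For flowcharts with pairwise distinct actions, none of which may be duplicated, the optimal $k$ is within constant factors of one plus the treewidth.

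## 1 Introduction

Decompilers, and compilers for structured target languages, must turn arbitrary jumps into loops and conditionals. This is always possible with auxiliary variables [7], for instance by keeping a program counter inside one large loop [13]. It is not always possible without them [2,15,16]. CF-GKAT [24] extends Guarded Kleene Algebra with Tests [21] with both jumps and such variables. Van Koevering, Silva, Zhang and Kappé [23] recently axiomatized its bisimulation equivalence and verified a step of the Erosa–Hendren `goto` elimination algorithm [11].

A correctness proof does not say whether the variables introduced were needed. The step verified in [23] concerns a jump into a loop:
$$(\mathtt{goto}\ \ell+_c 1)\,;\,p\,;\,(q\,;\,\mathtt{label}\ \ell\,;\,r)^{(b)}.$$
Erosa and Hendren spend a flag on this jump and keep one copy of each action. The program $(r+_c p);(q;r)^{(b)}$ uses no flag but copies $r$. There are thus two costs, and three questions:

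- **(Q1)** How many flags does a given program need?
- **(Q2)** How far can `break`, `continue` and multi-level `break` replace them?
- **(Q3)** How much code must be copied in order to save flags?

After an overview in Section 2 and the semantics in Section 3, we answer these questions by providing:

1. A sound and complete calculus for `goto` elimination with $k$ valuations, with or without `break` and `continue` (Q1), in Sections 4 and 5. For fixed $k$ and a fixed set of tests, it gives a polynomial-time decision procedure on automata.
2. Exchange rates that hold for every program (Q2), in Section 5. A single-level `break` saves at most one Boolean flag, and `continue` saves nothing further. A while program with $k$ valuations can be rewritten without variables using $2k$-level `break`, whatever its size.
3. A normal form for derivations and, from it, a characterization of the optimal $k$ within a factor of two by a cops-and-robber game, in Section 6.
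4. The worst-case trade-off $2^{\Theta(n/k)}$ between flags and size (Q3), in Section 7, when boundedly many tests are consulted between actions. Under the same assumption, treewidth governs the case of distinct actions that may not be copied.

Section 8 applies these results to programs with a single test. Every $k$ occurs as an optimum, the optimum is NP-hard to compute, and the program counter is optimal in the worst case up to $O(1)$ bits. We discuss related work and future directions in Sections 9 and 10.

## 2 Overview

**Syntax.** Fix finite sets of tests $T$, actions $\Sigma$, indicator variables $Y$ and values $I$. An *atom* is an element of $\mathsf{At}=2^T$, and a *valuation* is an element of $I^Y$. A Boolean expression $b$ combines tests with comparisons $y=i$. Our target programs are
$$e,f::= b\mid p\mid y\leftarrow i\mid \mathtt{return}\mid \mathtt{continue}\mid \mathtt{break}_j\mid e+_bf\mid e;f\mid e^{(b)}\mid e\lhd f .$$
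Here $b$ is an assertion, $+_b$ a conditional, and $e^{(b)}$ a while loop. The expression $e\lhd f$ runs $e$ as a loop body and then resumes $f$. The command $\mathtt{break}_j$ leaves $j$ loops. We compare three languages, all of which have assertions and `return`.

| Language | Further control constructs | Valuations | Exit kinds |
|---|---|---|---|
| $\mathsf{While}_k$ | none beyond $+_b$, $;$ and loops | at most $k$ | $\mathbf{acc}$ |
| $\mathsf{Break}_k$ | $\mathtt{break}_1$, `continue`, $\lhd$ | at most $k$ | $\mathbf{acc},\mathbf{cont},\mathbf{brk}_1$ |
| $\mathsf{Level}_c$ | $\mathtt{break}_1,\dots,\mathtt{break}_c$ | one | $\mathbf{acc},\mathbf{brk}_1,\dots,\mathbf{brk}_c$ |

$\mathsf{Break}_k$ is the whole `goto`-free fragment of [23], limited to $k$ valuations.

**Costs.** For a behaviour $t$, let $\mathrm{flags}(t)$, $\mathrm{flags}_{\mathrm b}(t)$ and $\mathrm{level}(t)$ be the least index at which the respective language implements $t$. A $k$-valued variable can be written in binary, so the least number of *Boolean* flags in a while program for $t$ is $\lceil\log_2\mathrm{flags}(t)\rceil$.

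**Calculus.** At the head or exit of a loop, the next action is determined by the atom and the valuation. For each atom, a loop can therefore restart or finish in at most $k$ ways. Our calculus records only this constraint. The main theorem says that there is no other.

**Nests.** A derivation may unfold the automaton and revisit states, so it need not make visible progress. We normalize derivations into strictly nested sets with small boundaries. This yields a strategy for the cops. It also lets us skip $k$ states at a time, which gives the exponent $n/k$.

## 3 Semantics

### 3.1 Operational Semantics

We use the derivatives of [23], extended to multi-level `break`. The result $\partial(e,\pi)_\alpha$ is $\bot$, $\mathbf{ret}$, an *exit* $(c,\sigma)$ consisting of a kind and a valuation, or an *action transition* $(p,(e',\sigma))$.

- An assertion gives $(\mathbf{acc},\pi)$ if it holds at $(\alpha,\pi)$, and $\bot$ otherwise. An assignment gives $\mathbf{acc}$ with the updated valuation. An action $p$ gives $(p,(1,\pi))$.
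- The commands `return`, `continue` and $\mathtt{break}_j$ give $\mathbf{ret}$, $(\mathbf{cont},\pi)$ and $(\mathbf{brk}_j,\pi)$.
- $e+_bf$ gives the result of $e$ if $b$ holds, and that of $f$ otherwise.
- $e;f$ modifies the result of $e$. It replaces $(\mathbf{acc},\sigma)$ by $\partial(f,\sigma)_\alpha$, and a derivative $e'$ by $e';f$.
- $e\lhd f$ also modifies the result of $e$. It replaces $(\mathbf{acc},\sigma)$ and $(\mathbf{cont},\sigma)$ by $\partial(f,\sigma)_\alpha$, the kind $\mathbf{brk}_1$ by $\mathbf{acc}$, the kind $\mathbf{brk}_{j+1}$ by $\mathbf{brk}_j$, and $e'$ by $e'\lhd f$.
- $e^{(b)}$ gives the result of $e\lhd e^{(b)}$ if $b$ holds, and $(\mathbf{acc},\pi)$ otherwise.

If no result has a finite derivation, the result is $\bot$.

### 3.2 Behaviours and Continuations

Let $\Omega$ be the final coalgebra of $X\mapsto(\{\bot,\mathbf{ret}\}+\Sigma\times X)^{\mathsf{At}}$. A *behaviour* $s\in\Omega$ assigns to each atom failure, return, or an action and a further behaviour. Two behaviours are equal exactly when they agree to every finite depth.

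A program *implements* $t$ if, from some valuation, it is bisimilar to $t$. Throughout, $t$ reaches finitely many behaviours, called its *states*, and $n$ is their number. This covers every CF-GKAT program that starts in a given valuation, ends with `return`, and has no unbound `goto`, `break` or `continue` [23].

A *continuation* $\kappa$ assigns a behaviour to each exit of the language under consideration. Define $[\![e,\pi]\!]_\kappa\in\Omega$ corecursively by
$$[\![e,\pi]\!]_\kappa(\alpha)=\begin{cases} r&\text{if }\partial(e,\pi)_\alpha=r\in\{\bot,\mathbf{ret}\},\\ \kappa(c,\sigma)(\alpha)&\text{if }\partial(e,\pi)_\alpha=(c,\sigma),\\ (p,[\![e',\sigma]\!]_\kappa)&\text{if }\partial(e,\pi)_\alpha=(p,(e',\sigma)).\end{cases}$$

Let $f;\kappa$ send $(\mathbf{acc},\sigma)$ to $[\![f,\sigma]\!]_\kappa$ and agree with $\kappa$ elsewhere. Let $f\lhd\kappa$ send $(\mathbf{acc},\sigma)$ and $(\mathbf{cont},\sigma)$ to $[\![f,\sigma]\!]_\kappa$, send $(\mathbf{brk}_1,\sigma)$ to $\kappa(\mathbf{acc},\sigma)$, and send $(\mathbf{brk}_{j+1},\sigma)$ to $\kappa(\mathbf{brk}_j,\sigma)$.

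**Lemma 3.1.**

(a) $[\![e;f,\pi]\!]_\kappa=[\![e,\pi]\!]_{f;\kappa}$ and $[\![e\lhd f,\pi]\!]_\kappa=[\![e,\pi]\!]_{f\lhd\kappa}$.

(b) If $\kappa$ and $\kappa'$ agree to depth $m$, so do $[\![e,\pi]\!]_\kappa$ and $[\![e,\pi]\!]_{\kappa'}$.

*Proof.* In (a), each left side, as a function of $(e,\pi)$, satisfies the equation that defines the right side. Part (b) follows by induction on $m$. ∎

### 3.3 Two Graphs

In a digraph, $N(S)$ is the set of successors of vertices in $S$, and $\mathrm{out}(S)=N(S)\setminus S$. Our digraphs have coloured vertices. The *load* $\|X\|$ of a set $X$ is the largest number of its vertices that share a colour.

A *move* is a triple $(\alpha,p,s)$, with colour $\alpha$ and *target* $s\in\Omega$. The moves of a behaviour $s$ are
$$\mathrm{mv}(s)=\{(\alpha,p,s')\mid s(\alpha)=(p,s')\}.$$
The successors of a move are the moves of its target. The *move graph* $M_t$ consists of the moves of the states of $t$. Any set of moves of load at most $k$ can be *listed* by $k$ behaviours: distribute the moves of each colour among them and fill the remaining places with $\bot$.

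The *state graph* $G_t$ has the states of $t$ as vertices, all of one colour, and an edge $s\to s'$ whenever some $s(\alpha)=(p,s')$.

We say that $t$ has *branching* $d$ if, for each state $s$, the function $\alpha\mapsto s(\alpha)$ depends on at most $d$ tests. We write $\Delta=2^d$. Each outcome of a state then occurs for at least $|\mathsf{At}|/\Delta$ atoms. One can always take $d=|T|$.

## 4 The Exit Calculus

The judgment $X\vdash v$ relates a finite set of vertices of a coloured digraph to a vertex. It reads: if the context offers the exits $X$, then $v$ can be programmed. We write $X\vdash Z$ when $X\vdash z$ for every $z\in Z$.

$$\frac{v\in X}{X\vdash v}\ \textsf{Exit}\qquad \frac{X\vdash N(v)}{X\vdash v}\ \textsf{Step}\qquad \frac{X\vdash Z\qquad Z\cup H\vdash N(H)\qquad v\in H}{X\vdash v}\ \textsf{Loop}$$

In Loop, $H$ is the set of *heads* and $Z$ the set of *exits*. The system $\vdash_k$ requires $\|H\cup Z\|\le k$. The system $\vdash^{\mathrm b}_k$ requires only $\|H\|\le k$ and $\|Z\|\le k$.

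The *width* $w(G)$ of a finite coloured digraph is the least $k\ge1$ with $\varnothing\vdash_kV(G)$. Define $w_{\mathrm b}(G)$ likewise. Comparing side conditions gives $w_{\mathrm b}\le w\le2w_{\mathrm b}$.

**Lemma 4.1.** Both systems have properties (a)–(c).

(a) *(Cut)* If $X\vdash Z$ and $Z\vdash v$, then $X\vdash v$.

(b) If $X\vdash v$ and $v\notin X$, then $X\vdash N(v)$.

(c) If $U\ni v$ is closed under successors and $X\vdash v$, then $X\cap U\vdash v$ in the subgraph on $U$.

(d) In $\vdash_k$, it suffices to use Loop with a single head.

*Proof.* Part (a) is an induction on the derivation of $Z\vdash v$. The middle premise of Loop does not mention the context, so it is kept unchanged.

For (b), the case of Step is immediate. If the last rule is Loop, its premises give $X\vdash Z\cup H$, and Cut gives $X\vdash N(H)$.

For (c), intersect every set in the derivation with $U$.

For (d), the single-head system has Cut by the same proof. Suppose it derives $Z\cup H\vdash N(H)$, and let $h\in H\setminus Z$. Put $Z'=(Z\cup H)\setminus\{h\}$. Loop gives $Z'\vdash h$, so $Z'\vdash Z\cup H$ and $Z'\vdash N(H)$. Removing the elements of $H\setminus Z$ one at a time gives $Z\vdash H$. ∎

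**Theorem 4.2 (Soundness).** If $\varnothing\vdash_k\mathrm{mv}(t)$, then a $\mathsf{While}_k$ program implements $t$. If $\varnothing\vdash_k^{\mathrm b}\mathrm{mv}(t)$, then a $\mathsf{Break}_k$ program without `continue` or $\lhd$ implements $t$.

*Proof.* Use one variable $x$ with values $1,\dots,k$. Say that $e$ *realizes* the move $(\alpha,p,s)$ under $\kappa$ if $[\![e,i]\!]_\kappa(\alpha)=(p,s)$ for all $i$. Say that it realizes the behaviour $s$ if $[\![e,i]\!]_\kappa=s$ for all $i$. If all moves of $s$ are realized, then so is $s$, by a case distinction on the atom.

We prove the following by induction on derivations. If $X\vdash v$, and each element of $X$ is a move of some $\kappa(\mathbf{acc},i)$ or $\kappa(\mathbf{brk}_1,i)$, then $v$ is realized under $\kappa$.

For Exit, use $x\leftarrow i$ or $x\leftarrow i;\mathtt{break}_1$. For Step with $v=(\alpha,p,s)$, use $p;e$, where $e$ realizes $s$.

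For Loop, choose behaviours $h_i,z_i$ and a guard $b$ as follows.

- In $\vdash_k$, let $h_1,\dots,h_k$ list $H\cup Z$. Let $b$ hold at $(\alpha,i)$ exactly when $h_i$ has a move of colour $\alpha$ that lies in $H$. Obtain $z_i$ from $h_i$ by replacing those moves with $\bot$.
- In $\vdash_k^{\mathrm b}$, let the $h_i$ list $H$, let the $z_i$ list $Z$, and let $b=1$.

The first premise, with a case distinction on $x$, gives an $f$ such that $[\![f,i]\!]_\kappa=z_i$. Let $\kappa'$ send $(\mathbf{acc},i)$ and $(\mathbf{cont},i)$ to $h_i$, and $(\mathbf{brk}_1,i)$ to $z_i$, as far as the language has these exits. By the second premise, each target $s$ of a move in $H$ is realized under $\kappa'$ by some $e_s$.

Let $g$ be the case distinction which, at $(\alpha,i)$, runs $p;e_s$ if $h_i(\alpha)=(p,s)$ and $(\alpha,p,s)\in H$, and fails otherwise. Put $u_i=[\![g^{(b)};f,\ i]\!]_\kappa$. We claim that $u_i=h_i$.

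Where $b$ fails, $u_i(\alpha)=z_i(\alpha)=h_i(\alpha)$. Where $b$ holds, Lemma 3.1(a) and the choice of $g$ give
$$u_i(\alpha)=[\![g,i]\!]_{\kappa''}(\alpha),\qquad h_i(\alpha)=[\![g,i]\!]_{\kappa'}(\alpha),$$
where $\kappa''$ is $\kappa'$ with the $u_i$ in place of the $h_i$. The body $g$ acts or fails before it can exit. By Lemma 3.1(b), agreement of the $u_i$ and $h_i$ to depth $m$ therefore implies agreement to depth $m+1$. This proves the claim, and $x\leftarrow i;g^{(b)};f$ realizes $v$ for a suitable $i$.

When $X=\varnothing$, the expression constructed does not depend on $\kappa$. It realizes $t$ under every continuation, so it never exits and it implements $t$. ∎

## 5 Completeness

### 5.1 From Programs to Derivations

We work in the graph of all moves, which avoids separate treatment of unreachable code. Let $X_\kappa$ be the set of moves of the behaviours in the range of $\kappa$.

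**Lemma 5.1.** Read $\vdash$ as $\vdash_k$ for $\mathsf{While}_k$, as $\vdash_k^{\mathrm b}$ for $\mathsf{Break}_k$, and as $\vdash_{c+1}$ for $\mathsf{Level}_c$. For every $e$ in the language and all $\kappa,\pi,\alpha$:

(i) if $\partial(e,\pi)_\alpha=(p,(e',\sigma))$, then $X_\kappa\vdash\mathrm{mv}([\![e',\sigma]\!]_\kappa)$;

(ii) $X_\kappa\vdash\mathrm{mv}([\![e,\pi]\!]_\kappa)$.

*Proof.* Statement (ii) follows from (i) by Step and Exit. We prove (i) by induction on $e$.

The only primitive with an action transition is $p$. Here $[\![1,\pi]\!]_\kappa=\kappa(\mathbf{acc},\pi)$, so Exit applies. Every transition of a conditional is a transition of one of its branches.

For $e;f$, let $\kappa'=f;\kappa$. By (ii) for $f$, we have $X_\kappa\vdash X_{\kappa'}$. An action transition is either one of $f$, to which induction applies, or it leads to $(e';f,\sigma)$ and comes from a transition of $e$. In the latter case its target has behaviour $[\![e',\sigma]\!]_{\kappa'}$. Apply induction to $e$ and $\kappa'$, and then Cut. The case $e\lhd f$ is the same, with $\kappa'=f\lhd\kappa$.

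For a loop $L=e^{(b)}$, put
$$\kappa'=L\lhd\kappa,\qquad H=\{(\alpha,p,[\![g,\sigma]\!]_\kappa)\mid \partial(L,\pi)_\alpha=(p,(g,\sigma))\text{ for some }\pi\},\qquad Z=X_{\kappa'}\setminus H.$$
Each move of $[\![L,\pi]\!]_\kappa$ lies in $H$ or in $X_\kappa$. Hence $H\cup Z=X_{\kappa'}$ and $Z\subseteq X_\kappa$.

An action transition of $L$ consists of finitely many silent iterations followed by an action transition of $e$, say to $(e',\sigma)$. Its target has behaviour $[\![e'\lhd L,\sigma]\!]_\kappa=[\![e',\sigma]\!]_{\kappa'}$. Induction therefore gives $Z\cup H\vdash N(H)$.

We check the side condition. In $\mathsf{While}_k$ the range of $\kappa'$ has at most $k$ behaviours, and in $\mathsf{Level}_c$ at most $c+1$. This bounds $\|H\cup Z\|$. In $\mathsf{Break}_k$, each pair $(\alpha,\pi)$ contributes at most one head, so $\|H\|\le k$. There a loop can exit only with $\mathbf{acc}$, so $Z\subseteq\bigcup_\sigma\mathrm{mv}(\kappa(\mathbf{acc},\sigma))$ and $\|Z\|\le k$.

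Loop now gives $X_\kappa\vdash H$. Cut gives $X_\kappa\vdash N(H)$, which is (i). ∎

**Theorem 5.2 (Completeness).** For every finite-state behaviour $t$,
$$\mathrm{flags}(t)=w(M_t)\qquad\text{and}\qquad\mathrm{flags}_{\mathrm b}(t)=w_{\mathrm b}(M_t).$$
In particular, $\mathrm{flags}_{\mathrm b}(t)\le\mathrm{flags}(t)\le2\,\mathrm{flags}_{\mathrm b}(t)$. Given the minimal automaton, one can decide whether $k$ valuations suffice in time $(n+1)^{O(k|\mathsf{At}|)}$. A program with the fewest valuations is computable.

*Proof.* Theorem 4.2 gives $\le$. For the converse, apply Lemma 5.1(ii) to a program for $t$ and the continuation that always fails. This gives $\varnothing\vdash\mathrm{mv}(t)$. Lemma 4.1(c) restricts the derivations to $M_t$, and Lemma 4.1(b) extends them to all its vertices.

The graph $M_t$ has at most $n$ vertices of each colour. Every context in a derivation from $\varnothing$ has load at most $2k$. There are thus $(n+1)^{O(k|\mathsf{At}|)}$ relevant rule instances, and we can saturate under them. The proof of Theorem 4.2 is effective. ∎

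**Remark 5.3.** The theorem also settles the problem for finite-trace equivalence. Obtain $t^-$ from $t$ by replacing with $\bot$ every move whose target cannot reach $\mathbf{ret}$. Two behaviours have the same terminating runs exactly when these prunings are equal [21,19]. In a derivation, delete the pruned moves and replace each remaining $(\alpha,p,s)$ by $(\alpha,p,s^-)$. All three rules are preserved and no load increases. The optimum up to traces is therefore $\mathrm{flags}(t^-)$, and likewise for $\mathrm{flags}_{\mathrm b}$.

### 5.2 The State Graph

When branching is bounded, colours matter only up to a constant factor.

**Lemma 5.4.** If $t$ has branching $d$, then $w(M_t)\le w(G_t)\le\Delta\,w(M_t)$.

*Proof.* For the first inequality, replace each set $X$ of states by $\mathrm{mv}(X)$, which has load at most $|X|$. Since $N(\mathrm{mv}(X))=\mathrm{mv}(N(X))$, all three rules are preserved.

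For the second, let $X$ be a set of moves. Let $\overline X$ consist of the states that are targets of moves in $X$ of at least $|\mathsf{At}|/\Delta$ different colours. Then $|\overline X|\le\Delta\|X\|$ and $N(s)\subseteq\overline{\mathrm{mv}(s)}$. We prove by induction:

> If $X\vdash_kv$ and $v$ has target $s$, then $v\in X$ or $\overline X\vdash_{\Delta k}s$.

If this conclusion holds for all moves in a set $Z$, then $\overline X\vdash\overline Z$. Indeed, for $s\in\overline Z$, either all moves of $Z$ with target $s$ lie in $X$, so that $s\in\overline X$, or one of them does not.

Exit is immediate. For Step, the observation gives $\overline X\vdash N(s)$. For Loop, let $W=\overline{Z\cup H}$. The observation gives $\overline X\vdash\overline Z$, and $W\vdash N(s)$ for every target $s$ of a move in $H$. All states in $W\setminus\overline Z$ are such targets. Loop with these heads and with exits $\overline Z$ gives $\overline X\vdash W$. Cut and Step finish the case.

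Finally, $\varnothing\vdash_k\mathrm{mv}(t)$ gives $\varnothing\vdash_{\Delta k}N(t)$. Apply Step and Lemma 4.1(b). ∎

### 5.3 Multi-Level Break

The two classical substitutes for `goto` measure the same quantity.

**Theorem 5.5.** For every finite-state behaviour $t$,
$$\mathrm{flags}(t)-1\le\mathrm{level}(t)\le2\,\mathrm{flags}(t).$$

*Proof.* The first inequality follows from Lemma 5.1 and Theorem 4.2.

For the second, let $k=\mathrm{flags}(t)$ and $c=2k$. A *stack* is a tuple $(s_1,\dots,s_c)$ of behaviours. Call $u$ *available* from it if some $\mathsf{Level}_c$ expression $e$ has $[\![e]\!]_\kappa=u$ for every $\kappa$ with $\kappa(\mathbf{brk}_j)=s_j$ for all $j$. The entries are available. So is any behaviour whose moves all occur in available behaviours. We use two constructions.

*Push.* Suppose $s$ is available from $(s_1,\dots,s_c)$ by $f$, and $u$ is available from $(s,s_1,\dots,s_{c-1})$ by $e$. Then $u$ is available from the first stack by $e^{(1)};f$, by Lemma 3.1(a). Taking $s=s_c$ shows that availability is invariant under rotation. So, in proving availability, we may overwrite any entry with an available behaviour.

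*Repeat.* Let $h$ have the single move $(\alpha,p,s)$ and fail on other atoms. Suppose $s$ is available from $(h,s_{c-1},s_1,\dots,s_{c-2})$ by $e$. Then $h$ is available from $(s_1,\dots,s_c)$ by
$$(\alpha;p;e^{(1)})^{(1)};\mathtt{break}_{c-1}.$$
To see this, let $u$ be the behaviour of this expression. Inside it, $e$ runs with the stack $(u,s_{c-1},s_1,\dots,s_{c-2})$. By Lemma 3.1(b), if $u$ and $h$ agree to depth $m$, they agree to depth $m+1$.

We now prove the following by induction on single-head derivations. If $X\vdash_kv$, and some $k$ entries together contain all moves in $X$, then the behaviour $h$ with the single move $v$ is available.

Exit and Step are immediate. For Loop, we may assume $v\notin Z$. List $Z$ by $z_1,\dots,z_k$, leaving the colour of $v$ free in $z_k$. Overwrite the other $k$ entries with $z_1,\dots,z_k$ in turn. Each is available by induction, since the entries containing $X$ remain. Rotate one of the latter into the last position and apply Repeat. The new stack contains $h,z_1,\dots,z_k$. Overwrite $z_k$ with the result of adding $v$ to it. Now $k$ entries contain $Z\cup\{v\}$, so the target of $v$ is available by induction, as Repeat requires.

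Thus $t$ is available from the stack whose entries all fail. Wrapping the expression $c$ times as $e\mapsto e^{(1)};0$ gives a program that implements $t$. ∎

## 6 A Normal Form and a Game

### 6.1 Nests

Fix a finite coloured digraph $G$ and an integer $k\ge1$.

**Definition 6.1.** A *chain over* $X$ is a possibly empty sequence of sets $S_1,\dots,S_m$ with $\mathrm{out}(S_j)\subseteq X\cup S_1\cup\dots\cup S_{j-1}$ for each $j$. A nonempty set $S$ is a *$k$-nest* if one of the following holds:

- $S$ is *trivial*, that is, a single vertex without a self-loop;
- there are *heads* $H\subseteq S$ with $\|\mathrm{out}(S)\cup H\|\le k$, and $S\setminus H$ is covered by a chain over $\mathrm{out}(S)\cup H$ of $k$-nests properly contained in $S$.

The members of a chain may overlap, and they may contain heads.

**Lemma 6.2.** Let $\|X\|\le k$, let $U$ be the union of a chain of $k$-nests over $X$, and let $H\subseteq X$ satisfy $N(H)\subseteq X\cup U$. If $S=H\cup U$ is nonempty, it is a $k$-nest with $\mathrm{out}(S)\subseteq X\setminus S$.

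*Proof.* The inclusion holds because $N(S)\subseteq X\cup U$. If $S$ is a member of the chain, it is a nest. Otherwise take $X\cap S$ as heads. Each member has its successors in $S\cup\mathrm{out}(S)$, so the chain is also a chain over $\mathrm{out}(S)\cup(X\cap S)\subseteq X$. ∎

**Theorem 6.3 (Nest Normal Form).** If $w(G)\le k$, then a chain of $k$-nests over $\varnothing$ covers $G$. Moreover, the heads and chain of any nontrivial $k$-nest can be chosen so that a member containing a head is last and nontrivial.

*Proof.* We show by induction that if $X\vdash_kv$, then $v$ lies in $X$ or in a chain of nests over $X$. Such chains can be concatenated.

For Step, if $v\in N(v)$ the hypothesis is already the claim. Otherwise append $\{v\}$ to a chain covering $N(v)\setminus X$. For Loop, the middle premise and Lemma 6.2 give a nest $S\supseteq H$ with $\mathrm{out}(S)\subseteq Z$. Append it to a chain covering $Z\setminus X$.

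For the second statement, minimize first the number of heads $H$ of $S$ and then the length of the chain. Suppose $S_j$ is the first member to meet $H$. By Lemma 6.2, $U=S_1\cup\dots\cup S_j$ is a nest with $\mathrm{out}(U)\subseteq\mathrm{out}(S)\cup(H\setminus U)$. If $U\ne S$, we could replace the first $j$ members by $U$, and $H$ by the smaller set $H\setminus U$. Hence $U=S$, and $S_j$ is last. If $S_j$ were trivial, it would lie in $H$ and could be dropped. ∎

### 6.2 Cops and Robber

A position of the game with $c$ cops per colour is a set $X$ of occupied vertices together with a robber on some $v\notin X$. Initially $X=\varnothing$, and the robber chooses $v$. A round proceeds as follows.

1. The cops choose a set $Z\subseteq X$ to keep. Let $R$ be the set reachable from $v$ in $G-Z$, including $v$.
2. They announce landing sites $H\subseteq R$, with $\|Z\cup H\|\le c$.
3. The robber moves to a vertex of $R\setminus H$, and the cops now occupy $Z\cup H$. If there is no such vertex, he is caught.

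Let $\mathrm{cop}(G)$ be the least $c\ge1$ for which the cops can force a capture. This is the game behind DAG-width [4], with monotonicity replaced by the condition that cops land only within the robber's reach.

**Theorem 6.4.** $w(G)\le\mathrm{cop}(G)\le2w(G)$. In particular,
$$\mathrm{flags}(t)\le\mathrm{cop}(M_t)\le2\,\mathrm{flags}(t).$$

*Proof.* For the first inequality, we show that $X\vdash_cv$ whenever the cops win from $(X,v)$, by induction on the number of rounds they need. Let $Z,R,H$ describe their first move. Induction and Exit give $Z\cup H\vdash R$. Since $N(H)\subseteq R\cup Z$, Loop gives $X\vdash H$. Cut then gives $X\vdash v$.

For the second, let $k=w(G)$ and allow $2k$ cops per colour. For $v\in U$, let $U(v)$ be the set reachable from $v$ within $U$, so that $\mathrm{out}(U(v))\subseteq\mathrm{out}(U)$. Call a robber on $v$ *trapped in* $U$ if the cops occupy $\mathrm{out}(U(v))$. Call $U$ *lost* if the cops win whenever the robber is trapped in it.

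*Chains.* Let $S_1,\dots,S_m$ be a chain of lost nests over $X$, where $\|X\|\le k$, and suppose its union $U$ is disjoint from $X$. We show that $U$ is lost, by induction on the least $j$ such that $S_j$ contains the robber's vertex $v$.

The set $A=U(v)$ lies in $S_1\cup\dots\cup S_j$. The cops keep exactly $\mathrm{out}(A)\subseteq X$, so the robber's reach is $A$. They land on $v$ if $S_j$ is trivial, and on $\mathrm{out}(S_j)\cap A$ otherwise. If the robber moves to some $v'\in S_j$, he is trapped in $S_j$, because
$$\mathrm{out}(S_j(v'))\subseteq\mathrm{out}(S_j)\cap(A\cup\mathrm{out}(A)).$$
Otherwise he is still trapped in $U$, with a smaller index.

*Nests.* We show that every nest $S$ is lost, by induction on $|S|$. The cops keep exactly $\mathrm{out}(A)$, where $A=S(v)$. If $S$ is trivial, they land on $v$ and win.

Otherwise choose heads $H$ and a chain as in Theorem 6.3. The cops land on $H\cap A$. If the last member $S_m$ meets $H$, they also land on $\mathrm{out}(S_m)\cap A$. The load is at most $2k$. Let $U$ be the union of the members that avoid $H$. These form a chain over $\mathrm{out}(S)\cup H$ and are disjoint from that set, so $U$ is lost. The robber moves into $U$ or $S_m$, and the same inclusion as above shows that he is trapped there.

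Finally, $V(G)$ is the union of a chain over $\varnothing$, so it is lost. ∎

## 7 Code Size

In this section $t$ has branching $d$, and implicit constants depend only on $d$. Size counts symbols, with each indicator value counting as one symbol.

### 7.1 The Upper Bound

**Theorem 7.1.** If an $n$-state behaviour of branching $d$ has a $\mathsf{Break}_k$ program of any size, then it has a $\mathsf{While}_{8\Delta^2k}$ program of size $O(k)\cdot2^{O(n/k)}$.

Thus $2d+3$ Boolean flags beyond the optimum always give size $2^{O(n)}$. Each further flag halves the exponent in the bound.

*Proof.* Put $r=2\Delta k$ and $K=4\Delta r$. By Theorem 5.2 and Lemma 5.4, $w(G_t)\le r$. We work with $r$-nests in $G_t$. Out-degrees are at most $\Delta\le r$, so every nest, including a trivial one, has $|\mathrm{out}(S)|\le r$.

Let $E$ and $X$ be sets of at most $K$ states, each numbered injectively by values of a variable $x$. A *fragment from $E$ to $X$* is a $\mathsf{While}_K$ expression $e$ with the following property. Whenever $\kappa(\mathbf{acc},\#s)=s$ for all $s\in X$, we have $[\![e,\#s]\!]_\kappa=s$ for all $s\in E$.

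With $O(K)$ extra symbols we can change numberings, pass from a set to a superset, compose fragments, or join two fragments by a conditional on $x$.

We can also *close a loop*. Suppose $H\cap Z=\varnothing$ and $e$ is a fragment from $N(H)$ to $H\cup Z$. Let $\mathit{step}$ perform one transition of the state of $H$ named by $x$ and store the number of its successor. It has size $O(K)$. Then $(\mathit{step};e)^{(x\in H)}$ is a fragment from $H$ to $Z$, by induction on depth as in Theorem 4.2. In particular, if $|B\cup\mathrm{out}(B)|\le K$, there is a *direct* fragment from $B$ to $\mathrm{out}(B)$ of size $O(K)$.

The *weight* of a chain is the size of its union plus the size of its largest member. The empty chain has weight $0$. We prove the following for a suitable constant $C$.

> **Claim.** Take a chain of nests over $X$, where $|X|\le4r$, with union $U$ and weight $\mu$. For every $E\subseteq X\cup U$ with $|E|\le r$, there is a fragment from $E$ to $X$ of size at most $rC^{1+\lfloor\mu/r\rfloor}$.

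The proof is by induction on $\mu$. An entry set of size up to $K$ can be handled with $4\Delta$ uses of the claim.

Write $U_j=S_1\cup\dots\cup S_j$, and let $i\ge0$ be least with $|U\setminus U_i|\le r$. We compose three stages.

*Stage 1.* Let $B=U\setminus U_i$. The direct fragment for $B$ takes us from $E$ to
$$E_1=(E\setminus B)\cup\mathrm{out}(B)\subseteq X\cup U_i,\qquad|E_1|\le(\Delta+1)r.$$
If $i=0$, we are done.

*Stage 2.* Let $S=S_i$. We pass from $E_1$ to
$$E_2=(E_1\setminus S)\cup\mathrm{out}(S)\subseteq X\cup U_{i-1},\qquad|E_2|\le(\Delta+2)r\le K.$$
Split $E_1\cap S$ into at most $\Delta+1$ sets $D$ of size at most $r$. We need a fragment from each $D$ to $\mathrm{out}(S)$. If $|S|\le r+1$, use the direct fragment.

Otherwise choose an inclusion-minimal nest $S'\subseteq S$ with $|S\setminus S'|\le r$. It has at least two vertices, so it has heads $H'$ and a chain. By minimality, every member of this chain has fewer than $|S|-r$ vertices. Its weight is therefore at most $2|S|-r\le\mu-r$.

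Put $H=D\cup(S\setminus S')\cup H'$, so that $|H|\le3r$. Since $\mathrm{out}(S')\subseteq\mathrm{out}(S)\cup(S\setminus S')$, the chain of $S'$ is a chain over $\mathrm{out}(S)\cup H$, a set of size at most $4r$. It covers $S\setminus H$. We have $N(H)\subseteq S\cup\mathrm{out}(S)$ and $|N(H)|\le K$, so induction gives a fragment from $N(H)$ to $\mathrm{out}(S)\cup H$. Closing the loop gives the required fragment.

*Stage 3.* By the choice of $i$, the chain $S_1,\dots,S_{i-1}$ has weight less than $\mu-r$. Induction takes us from $E_2$ to $X$.

We used $O(r)$ new symbols and $O(1)$ instances of the claim, each of weight at most $\mu-r$. This proves the claim for large enough $C$.

Apply it to the chain of Theorem 6.3, with $X=\varnothing$, $E=\{t\}$ and $\mu\le2n$. A fragment to $\varnothing$ works under every continuation, so it implements $t$. ∎

### 7.2 The Lower Bound

A *flowchart* is a finite automaton whose nodes are all reachable from its start. Each node consults at most $d$ tests and then fails, returns, or enters a node $v$ while performing the action $p_v$. The actions $p_v$ are pairwise distinct.

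Fix a $\mathsf{Break}_k$ program that implements a flowchart. Its syntax tree has degree at most three, with actions at the leaves. An occurrence of an action is *live* if some run executes it. A *piece* is a connected part $Q$ of the tree, and its *boundary edges* are the edges that leave it. Let $A(Q)$ be the set of nodes $v$ such that $p_v$ has a live occurrence in $Q$.

**Lemma 7.2.** If $Q$ has $b$ boundary edges, then $|\mathrm{out}(A(Q))|\le3b\Delta k$.

*Proof.* By the rules of Section 3.1, a run is a walk on the syntax tree. It enters a subterm with a valuation, and leaves it with a valuation and one of three exit kinds. It can thus leave $Q$ in at most $3bk$ ways. The way and the current atom determine the next action.

Let $u\to v$ be an edge with $u\in A(Q)$ and $v\notin A(Q)$. After a run executes an occurrence of $p_u$ in $Q$, the flowchart is at $u$. For at least $|\mathsf{At}|/\Delta$ atoms the next action is $p_v$, and the walk must leave $Q$ to perform it. Counting pairs of an atom and a way of leaving gives the bound. ∎

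**Theorem 7.3.** Let $k\ge1$, $W=3072k$ and $n\ge2W$. There is a loop-free flowchart over seven tests, with at most $n$ nodes, such that every $\mathsf{Break}_k$ program for it has at least $W\cdot2^{\lfloor n/W\rfloor-3}$ occurrences of actions.

A loop-free flowchart needs no flags, so Theorem 7.1 applies to it for every $k$. The exponent in that theorem is therefore optimal up to a constant factor.

*Proof.* Here $\Delta=128$ and $W=24\Delta k$. Give each of $W$ vertices $\Delta$ independent uniform successors among $W$ others. The probability that some set of at least $W/18$ vertices has at most $3W/4$ successors is at most
$$4^W(3/4)^{\Delta W/18}<1.$$
Fix a choice with no such set. Use it between consecutive layers of a flowchart with $m=\lfloor n/W\rfloor-1$ layers of $W$ nodes, with the atom selecting the successor. The last layer returns. Precede the first layer by a binary tree that reaches all its nodes, and delete unreachable nodes.

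Call a piece *$i$-heavy* if it has at most two boundary edges and $A(Q)$ contains at least $W/2$ nodes of layer $i$. The whole tree is $1$-heavy. We show that, for $i<m$, every $i$-heavy piece contains two disjoint $(i+1)$-heavy pieces.

Mark one live occurrence for each of its nodes in layer $i$. Marks lie on leaves and degrees are at most three, so some edge splits the piece into two parts, each with at least a third of the marks. Each part has at most three boundary edges.

If a part has three, delete the median of their inner endpoints. This vertex has degree three in the syntax tree, so it is unmarked. What remains is at most three pieces, each with at most two boundary edges. Keep the one with the most marks.

We obtain two disjoint pieces, each with at most two boundary edges and at least $W/18$ marks. For either piece $Q$, the marked nodes have more than $3W/4$ successors. By Lemma 7.2, at most $6\Delta k=W/4$ of these lie outside $A(Q)$. So both pieces are $(i+1)$-heavy.

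There are thus $2^{m-1}$ disjoint $m$-heavy pieces, each with at least $W/2$ occurrences of actions. ∎

### 7.3 No Duplication

**Theorem 7.4.** Let a flowchart have $n$ nodes and branching $d$, and let its underlying undirected graph have treewidth $\tau$.

(a) It has a $\mathsf{While}_{2\tau+2}$ program of size $O((\tau+1)n)$ in which each action occurs at most once.

(b) If it has a $\mathsf{Break}_k$ program in which each action occurs at most once, then $\tau\le9\Delta k$.

*Proof.* (a) Take a rooted binary tree decomposition of width $\tau$ with $O(n)$ bags. Number the nodes from $0$ to $\tau$ so that numbers within a bag are distinct. The variable $x$ stores the number of the current node and a phase, *before* or *after*.

Split the flowchart into instructions. Before $v$, the instruction performs $p_v$ and changes the phase. After $v$, the atom selects an instruction that fails, returns, or passes to the phase before a successor. Assign each instruction to one bag containing the nodes it mentions.

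For each bag $z$, define a loop $P_z$. Its guard reads $x$ as a node of $z$, and holds if the pending instruction is assigned to the subtree of $z$. Its body executes that instruction if it is assigned to $z$, and otherwise runs the loop of the appropriate child.

Whenever the guard of $P_z$ is evaluated, the current node lies in $z$. Indeed, control passes from a bag to a neighbouring bag only towards the bag of the pending instruction. That bag also contains the current node, and the bags containing a node are connected.

Every iteration executes at least one instruction. So the root loop, started after the start node, implements the flowchart. Each instruction occurs once, and each bag contributes $O(\tau+1)$ symbols.

(b) Every node $v$ other than the start has a unique live occurrence $o_v$. We use the syntax tree as a tree decomposition. Put the start node in every bag, and put each other $v$ in the bag at $o_v$. For each edge $u\to v$ between nodes other than the start, put $v$ in all bags on the path from $o_u$ to $o_v$. All edges are covered, and the bags containing any node are connected.

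A leaf bag has at most $\Delta+2$ elements. At an inner vertex $z$, every element other than the start lies in $\mathrm{out}(A(Q))$ for one of the at most three pieces $Q$ left by deleting $z$. Each such piece has one boundary edge. By Lemma 7.2, the bag has at most $9\Delta k+1$ elements. ∎

## 8 Case Studies

### 8.1 Obstructions

**Lemma 8.1.** Let $\mathcal B$ be a nonempty family of strongly connected sets in $G$, each containing a cycle. Suppose that for every $B\in\mathcal B$ and every $X$ with $\|X\|\le k$, there is a $B'\in\mathcal B$ disjoint from $X$ and a path from $B$ to $B'$ that avoids $X\setminus B$. Then $w(G)>k$.

*Proof.* Suppose a strongly connected set avoids $X$ and meets a chain over $X$. Then the first member $S_j$ that it meets contains it, because it avoids $\mathrm{out}(S_j)$.

If $w(G)\le k$, Theorem 6.3 therefore gives a nest that contains some $B\in\mathcal B$. Take a smallest such nest $S$. It is nontrivial, since it contains a cycle. Let $H$ be its heads, and apply the hypothesis to $X=\mathrm{out}(S)\cup H$. The path avoids $\mathrm{out}(S)$, so $B'$ meets $S\setminus H$. Some member of the chain of $S$ then contains $B'$, contradicting minimality. ∎

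### 8.2 Programs with One Test

Let $\Gamma$ be a connected graph with at least one edge, and let $r\ge1$. We define a behaviour $t_{\Gamma,r}$ over one test, with atoms $0$ and $1$.

Each vertex $u$ has states $u_0,\dots,u_{r\deg u}$. On atom $0$ they form a cycle, in this order, and perform $p_u$. On atom $1$, the state $u_0$ returns, while each other $u_i$ performs its own action $q_{u,i}$ and goes to $v_0$ for a neighbour $v$ of $u$. Each neighbour is served by $r$ of these states. Start at any $u_0$. The states are all reachable, and their actions distinguish them.

**Theorem 8.2.** If $\Gamma$ has treewidth $\tau$, then
$$(\tau+1)/2\le\mathrm{flags}(t_{\Gamma,r})\le\tau+1.$$
If $r>\tau$, the upper bound is attained.

*Proof.* By the elimination-order characterization of treewidth, we can order the vertices so that the component $C_u$ of $u$ among the vertices $\le u$ has a set $D_u$ of at most $\tau$ outside neighbours. Write $A^\circ=\{v_0\mid v\in A\}$. We show $D_u^\circ\vdash_{\tau+1}C_u^\circ$ in the state graph, by induction on $u$.

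Each component of $C_u-u$ is an earlier $C_{u'}$ with $D_{u'}\subseteq D_u\cup\{u\}$. Hence $X=D_u^\circ\cup\{u_0\}$ derives $C_u^\circ$, and it derives $v_0$ for every neighbour $v$ of $u$. Applying Step backwards around the cycle gives $X\vdash u_1$. Loop with head $u_0$, followed by Cut, completes the induction. The last vertex has $D_u=\varnothing$. Lemmas 4.1(b) and 5.4 and Theorem 5.2 now give the upper bound.

For the lower bounds, we use the theorem of Seymour and Thomas [20]. A graph of treewidth $\tau$ has a *bramble* of order $\tau+1$: a family of connected sets, any two of which intersect or are joined by an edge, such that no $\tau$ vertices meet them all.

In the state graph, replace each member by the union of the cycles of its vertices. These sets satisfy Lemma 8.1 with $k=\tau$, using paths of length at most one. The state graph thus has width at least $\tau+1$, and Lemma 5.4 gives the first lower bound.

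Now let $r>\tau$. In the move graph, each vertex of $\Gamma$ has its own cycle of colour $0$. Cycles of adjacent vertices are joined in each direction through $r$ parallel moves of colour $1$. Let $\mathcal B$ consist of the strongly connected sets that contain all the cycles of some member of the bramble.

A set $X$ of load at most $\tau$ misses all the cycles of some member. It also misses one move in every parallel family. Those cycles, with the connecting moves outside $X$, form a set $B'\in\mathcal B$. Any $B\in\mathcal B$ meets $B'$ or is joined to it through a move outside $X$. Lemma 8.1 applies. ∎

**Corollary 8.3.** The following hold for behaviours over one test.

(a) Both $\mathrm{flags}$ and $\mathrm{flags}_{\mathrm b}$ take every positive integer value, and the factor two between them is attained.

(b) Given an automaton for $t$ and an integer $k$, it is NP-hard to decide whether $\mathrm{flags}(t)\le k$.

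(c) For infinitely many $n$, some $n$-state behaviour needs $\log_2n-O(1)$ Boolean flags, even with `break` and `continue`. Without variables, it needs $\Omega(n)$-level `break`.

*Proof.* (a) Loop-free behaviours give the value $1$. For $m\ge2$, the complete graph $K_m$ with $r=m$ gives $\mathrm{flags}=m$. When $m=2k$, this implies $\mathrm{flags}_{\mathrm b}\ge k$.

For equality, note that the $2k$ moves $(0,p_u,u_1)$ meet every cycle of the move graph. They therefore derive all its vertices by Step and Exit. Split them into sets $A$ and $B$ of size $k$. In $\vdash_k^{\mathrm b}$, use Loop with heads $B$ and exits $A$, and then with heads $A$ and no exits, applying Cut after each.

(b) Take $r=|V(\Gamma)|$. Deciding whether a connected graph has treewidth at most a given integer is NP-hard [1].

(c) Take $r=1$ and a family of $3$-regular expanders, which have linear treewidth [12]. Then $n=4|V(\Gamma)|$. Apply Theorems 8.2, 5.2 and 5.5. ∎

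## 9 Related Work

**Structured Programming.** The classical results establish that auxiliary variables suffice [7,13] and cannot be dispensed with [2,15,16]. Multi-level exits also suffice [18], and Kosaraju [15] proved that their depth gives a strict hierarchy. Simulating such exits by a counter is folklore, and corresponds to the first inequality of Theorem 5.5. The second inequality supplies the converse. Size lower bounds are known for structured simulations with limited slowdown [17] and for node splitting [8]. We know of no earlier characterization of the number of flags that an individual program needs, or of a matching trade-off between flags and size.

**Kleene Algebra with Tests.** Our language and derivatives come from [24,23]. Schmid et al. [19] describe GKAT behaviours by closure under operations on the final coalgebra, and our continuations follow that approach. Ten Cate and Kappé [9] show that no finite set of regular control-flow operations generates deterministic KAT. Their operations exclude non-local control flow, and their theorem does not count flags.

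**Graph Width.** Thorup [22] proved that structured programs have small treewidth. Theorem 7.4(b) extends this idea to programs with flags, and part (a) is a converse. Biedl, Fischmeister and Kumar [6] bound the DAG-width of structured programs by placing cops at loop entries and exits, an idea that Theorem 6.4 also uses. Both works start from a structured program, whereas we start from an arbitrary behaviour and optimize over all its programs. Lemma 8.1 adapts the bramble argument of [20], and Lemma 4.1(d) is a form of Bekić's principle [3]. Close analogues of our characterization are the links between star height and cycle rank [10], and between fixpoint variables and entanglement [5].

## 10 Conclusion and Future Work

The number of valuations needed to eliminate `goto` is exactly the width of the move graph. The same width determines, up to constant factors, the depth of `break` needed in place of variables. Under bounded branching, we also obtained matching worst-case exponents for code size, and a treewidth characterization when distinct actions may not be copied.

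We have not determined the best constant in Theorem 5.5, or the best dependence on $d$ in Section 7. We also do not claim that our cop number coincides with DAG-width or with the unrestricted game studied in [14]. Finally, the constructions are effective, so a natural next step is to make them produce equivalence proofs in the calculus of [23]. This would give a certifying `goto` eliminator that uses the fewest possible flags.

## References

1. Arnborg, S., Corneil, D.G., Proskurowski, A.: Complexity of finding embeddings in a $k$-tree. SIAM J. Algebraic Discrete Methods 8 (1987)
2. Ashcroft, E., Manna, Z.: The translation of "go to" programs to "while" programs. IFIP Congress (1971)
3. Bekić, H.: Definable operations in general algebras, and the theory of automata and flowcharts. LNCS 177 (1984)
4. Berwanger, D., Dawar, A., Hunter, P., Kreutzer, S., Obdržálek, J.: The DAG-width of directed graphs. J. Combin. Theory B 102 (2012)
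5. Berwanger, D., Grädel, E., Lenzi, G.: The variable hierarchy of the μ-calculus is strict. Theory Comput. Syst. 40 (2007)
6. Biedl, T., Fischmeister, S., Kumar, N.: DAG-width of control flow graphs with applications to model checking. arXiv:1503.00793 (2015)
7. Böhm, C., Jacopini, G.: Flow diagrams, Turing machines and languages with only two formation rules. Commun. ACM 9 (1966)
8. Carter, L., Ferrante, J., Thomborson, C.: Folklore confirmed: reducible flow graphs are exponentially larger. POPL (2003)
9. ten Cate, B., Kappé, T.: Algebras for deterministic computation are inherently incomplete. POPL (2025)
10. Eggan, L.C.: Transition graphs and the star-height of regular events. Michigan Math. J. 10 (1963)
11. Erosa, A.M., Hendren, L.J.: Taming control flow: a structured approach to eliminating goto statements. ICCL (1994)
12. Grohe, M., Marx, D.: On tree width, bramble size, and expansion. J. Combin. Theory B 99 (2009)
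13. Harel, D.: On folk theorems. Commun. ACM 23 (1980)
14. Kaiser, Ł., Kreutzer, S., Rabinovich, R., Siebertz, S.: Directed width measures and monotonicity of directed graph searching. arXiv:1408.4745 (2014)
15. Kosaraju, S.R.: Analysis of structured programs. J. Comput. Syst. Sci. 9 (1974)
16. Kozen, D., Tseng, W.-L.D.: The Böhm–Jacopini theorem is false, propositionally. MPC (2008)
17. Lipton, R.J., Eisenstat, S.C., DeMillo, R.A.: Space and time hierarchies for classes of control structures and data structures. J. ACM 23 (1976)
18. Peterson, W.W., Kasami, T., Tokura, N.: On the capabilities of while, repeat, and exit statements. Commun. ACM 16 (1973)
19. Schmid, T., Kappé, T., Kozen, D., Silva, A.: Guarded Kleene algebra with tests: coequations, coinduction, and completeness. ICALP (2021)
20. Seymour, P.D., Thomas, R.: Graph searching and a min-max theorem for tree-width. J. Combin. Theory B 58 (1993)
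21. Smolka, S., Foster, N., Hsu, J., Kappé, T., Kozen, D., Silva, A.: Guarded Kleene algebra with tests: verification of uninterpreted programs in nearly linear time. POPL (2020)
22. Thorup, M.: All structured programs have small tree width and good register allocation. Inform. Comput. 142 (1998)
23. Van Koevering, S., Silva, A., Zhang, C., Kappé, T.: CF-GKAT: a complete calculus for non-local control flow. arXiv:2611.14201 (2026)
24. Zhang, C., Kappé, T., Narváez, D.E., Naus, N.: CF-GKAT: efficient validation of control-flow transformations. POPL (2025)
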